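# Partial Local Quadratic Regression With Nonlinearly Dependent Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partial local quadratic fit of Yang and Tschernig omits all cross terms and keeps $2d+1$ regressors in $d$ variables. We ask what this costs when the variables are nonlinearly dependent. The design lies in the image of a small box, with arbitrary side lengths, under a smooth invertible map. Risk is the mean squared error at the design points, maximized over smooth regression functions and over all designs on this set. For a generic map we find the exact order of the risk, uniformly in the sample size, the bandwidth and the side lengths. Up to a constant, it is the risk of the best local fit on any fixed $2d+1$ regressors including an intercept, even regressors chosen with knowledge of the map. For $d\ge3$ the number $2d+1$ cannot be raised. Every hierarchical polynomial fit with more terms, the full local quadratic among them, loses a power of $n$ against the best fit of its own size for some side lengths. The main tool is a spanning theorem for sums of univariate polynomials.

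*Keywords:* ADDITIVE POLYNOMIALS, BANDWIDTH SELECTION, CONCURVITY, CROSS TERMS, LOCAL QUADRATIC REGRESSION, MANIFOLDS

## 1. INTRODUCTION

The size of a local polynomial fit grows quickly with the number of variables, and most of the growth comes from cross terms. Yang and Tschernig (1998), who needed pure second derivatives for a plug-in bandwidth, removed these terms from the local quadratic fit of Ruppert and Wand (1994). Park and Seifert (2010) studied general local additive fits. Both analyses assume a smooth design density, under which the variables are nearly independent inside a small window. Strong nonlinear dependence, or concurvity, is usually regarded as a danger for additive fits (Buja, Hastie and Tibshirani, 1989). This paper determines how the fitted values behave as the dependence becomes arbitrarily strong.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from

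$$Y=f(X)+g(X)\epsilon,\qquad X=\Phi(T),\qquad T\in B_\delta=\prod_{\lambda=1}^d[-\delta_\lambda,\delta_\lambda].\tag{1.1}$$

Here $\Phi$ is a smooth invertible map near the origin of $\mathbb R^d$, and $0\le\delta_\lambda\le\rho$ for a small constant $\rho$. One may think of $T$ as unobserved nonlinear principal components. If $m$ of the $\delta_\lambda$ equal $\rho$ and the others vanish, $X$ lies on an $m$-dimensional manifold. Small positive values, which may change with $n$, describe data near a manifold.

Let $\mathcal V$ be a finite dimensional space of measurable functions containing the constants. The local fit on $\mathcal V$ is $\hat f(x)=\hat v(x)$, where $\hat v\in\mathcal V$ minimizes

$$\sum_{j=1}^n\{Y_j-v(X_j)\}^2\prod_{\lambda=1}^dK\Big(\frac{X_{j\lambda}-x_\lambda}{h}\Big).\tag{1.2}$$

Its value at a design point is unique even if $\hat v$ is not. The polynomials without cross terms form the spaces

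$$\mathcal A_q=\operatorname{span}\{1,\ x_\lambda^r:1\le\lambda\le d,\ 1\le r\le q\},$$

and $\mathcal A_2$ gives the partial local quadratic fit. We use the error criterion of Yang and Tschernig's simulations and put

$$R(\mathcal V,h)=\sup E\,\frac1n\sum_{i=1}^n\{\hat f(X_i)-f(X_i)\}^2.\tag{1.3}$$

The supremum is over a ball of smooth functions $f$ and over all distributions of $T$ on $B_\delta$. Cancellations that require a smooth design density therefore play no part.

Someone who knew $\Phi$ and $\delta$, and could afford $N$ regressors, would use the $N$ largest terms in the Taylor expansion of $f\circ\Phi$. Depending on $\delta$, these may be squares, cross terms or high powers of a single component. We show that for generic $\Phi$ the fixed space $\mathcal A_2$ has the same order of risk as this choice with $N=2d+1$, for every $\delta$ and $h$. We also show that for $d\ge3$ no larger hierarchical polynomial fit has the corresponding property, whatever $\Phi$ is.

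The closest statistical work is Bickel and Li (2007). They argue that on an $m$-dimensional manifold the full polynomial of degree $k$ in all $d$ variables has pointwise bias $O(h^{k+1})$ and variance of order $(nh^m)^{-1}$. They need no genericity, but to guarantee bias $h^6$ on a surface in $\mathbb R^{10}$ their construction takes 3003 regressors. On a small piece of a generic surface, the 21 regressors of $\mathcal A_2$ already give this order in (1.3). Cheng and Wu (2013) reduce the size of a local linear fit by estimating the tangent plane, whereas (1.2) estimates no geometry. Related work in web geometry is discussed after Theorem 3.1.

Section 2 states the comparison with the best fit, its converse, and a data-driven bandwidth. Section 3 makes genericity precise and gives the risk of $\mathcal A_q$ for every $q$. Section 4 has examples and Section 5 concludes. Assumptions and proofs are in the Appendix.

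## 2. AN EFFICIENT LOCAL FIT

Put $h_\lambda=\min(h,\delta_\lambda)$ and $\mathbf h^\alpha=\prod_\lambda h_\lambda^{\alpha_\lambda}$ for $\alpha\in\mathbb N_0^d$, with $0^0=1$. This is the size, within one window, of the Taylor term of $f\circ\Phi$ with index $\alpha$. Let $w_N$ be the $(N+1)$th largest of the numbers $\mathbf h^\alpha$, counted with multiplicity, and let

$$\nu=\min\Big\{1,\ \frac1n\prod_{\lambda=1}^d\max(1,\delta_\lambda/h)\Big\}.$$

The sign $\asymp$ means that the ratio of the two sides lies between positive constants not depending on $n$, $h$ or $\delta$. We first identify the benchmark.

**Theorem 2.1** *Under assumptions (A1)–(A4) in the Appendix,*

$$\inf_{\dim\mathcal V\le N}R(\mathcal V,h)\asymp w_N^2+\nu.$$

The spaces in the infimum contain the constants and may depend on $\Phi$, $\delta$, $h$ and $n$, but not on the data or the fitting point. The lower bound uses one design for all $\mathcal V$, with bounded density relative to the uniform distribution on $B_\delta$.

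Write

$$R^*(\mathcal V)=\inf_{h>0}R(\mathcal V,h),\qquad R_N^*=\inf_{\dim\mathcal V\le N}R^*(\mathcal V).$$

We call a space of dimension $N$ *efficient at* $\Phi$ if, for some $\rho>0$ and $C$, one has $R^*(\mathcal V)\le CR_N^*$ for all $n$ and all $\delta\in[0,\rho]^d$. The next theorem requires $\Phi$ to be 2-regular. This condition, defined in Section 3, holds unless the Taylor coefficients of $\Phi$ at the origin lie in a proper algebraic set.

**Theorem 2.2** *Under (A1)–(A4), if $\Phi$ is 2-regular, then*

$$R(\mathcal A_2,h)\asymp w_{2d+1}^2+\nu.$$

*In particular, the partial local quadratic fit is efficient at $\Phi$.*

A polynomial space is *hierarchical* if it is spanned by homogeneous polynomials and is closed under shifts of the argument. Any set of monomials that contains the divisors of its members spans such a space.

**Theorem 2.3** *Assume (A1)–(A4) and $d\ge3$. Let $\mathcal V$ be hierarchical, of dimension $N>2d+1$. For every $\Phi$ there are $c,\kappa>0$ and positive side lengths $\delta=\delta(n)$ such that, for all large $n$,*

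$$R^*(\mathcal V)\ge c\,n^{\kappa}R_N^*.$$

The simplest case explains the number $2d+1$. Take a tube of radius $h^2$ around a curve parametrized by $t_1$. The terms of size at least $h^3$ are $1,t_1,t_1^2,t_1^3$ and $t_\lambda,t_1t_\lambda$ for $\lambda\ge2$, which makes $2d+2$ terms. Quadratic polynomials supply only $2d+1$ of them, even with every cross term included.

**Corollary 2.1** *Assume (A1)–(A4) and $d\ge4$. Among hierarchical spaces spanned by monomials and symmetric in the variables, exactly three are efficient at some $\Phi$: those of the local constant, local linear and partial local quadratic fits.*

The best bandwidth depends on the unknown $\delta$, but the criterion of Mallows (1973) can be used to choose it. Let $S_h$ be the matrix that sends $\mathbf Y=(Y_i)$ to the fitted values for $\mathcal A_2$. Let $\hat h$ minimize $\|\mathbf Y-S_h\mathbf Y\|^2+2\operatorname{tr}S_h$ over $h=2^{-r}$, $0\le r\le\log_2n$.

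**Corollary 2.2** *In the setting of Theorem 2.2, suppose $g\equiv1$ and $E\epsilon^4<\infty$. The risk (1.3) with bandwidth $\hat h$ is at most $C\{R_{2d+1}^*+n^{-1}\log(2n)\}$.*

## 3. LOCAL ADDITIVE ESTIMATION

A nonempty set $\Lambda\subset\mathbb N_0^d$ is a *lower set* if it contains every index that is coordinatewise below one of its members. We call a lower set *$q$-admissible* if

$$\#\Lambda\le1+qd,\qquad\#\{\alpha\in\Lambda:|\alpha|\le e\}\le1+ed\quad(0\le e<q).\tag{3.1}$$

Consider the map

$$\mathcal A_q\to\mathbb R^\Lambda,\qquad v\mapsto\{\partial^\alpha(v\circ\Phi)(t_0)\}_{\alpha\in\Lambda}.\tag{3.2}$$

Conditions (3.1) are necessary for this map to be onto, because centred powers higher than $e$ contribute nothing to derivatives of order at most $e$. We say that $\Phi$ is *$q$-regular* if (3.2) is onto at $t_0=0$ for every $q$-admissible $\Lambda$. Generically, counting is the only obstruction.

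**Theorem 3.1** *For all $d$ and $q$ there is a nonzero polynomial in the Taylor coefficients of $\Phi$ at the origin, of orders at most $qd$, such that $\Phi$ is $q$-regular whenever this polynomial does not vanish.*

When $\Lambda$ consists of all indices of degree at most $k=q$ in $m$ variables, (3.2) is the map whose kernel gives the formal abelian relations of a $d$-web. Cavalier and Lehmann (2012) prove surjectivity for their ordinary webs as long as $d$ exceeds the number of monomials of degree exactly $k$. In that range the matrix is block triangular and each degree can be treated separately. For higher orders, Dufour and Lehmann (2017, Theorem 2-5) give inequalities for the dimension of the kernel. Theorem 3.1 gives generic surjectivity in the whole range allowed by counting, and for all lower sets. Its proof uses a first variation at a point of maximal rank, a device that goes back to Terracini (1911).

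Let $w_N^{(e)}$ be the $(N+1)$th largest of the $\mathbf h^\alpha$ with $|\alpha|\le e$, or zero if there are at most $N$ such indices. Define

$$b_q=\max\big\{w_{1+qd},\ w^{(e)}_{1+ed}\ (1\le e<q)\big\}.\tag{3.3}$$

**Theorem 3.2** *Under (A1)–(A4), if $q\ge0$ and $\Phi$ is $q$-regular, then*

$$R(\mathcal A_q,h)\asymp b_q^2+\nu.$$

There are only $1+d$ indices of degree at most one. Hence $b_q=w_{1+qd}$ for $q\le2$, and Theorem 2.2 follows from Theorems 2.1 and 3.2.

**Corollary 3.1** *In the setting of Theorem 3.2 with $q\ge1$, let $\delta_1=\dots=\delta_m=\rho$, $m\ge1$, and let the other $\delta_\lambda$ vanish. Let $k$ be the largest integer with*

$$\binom{m+k}{k}\le1+d\min(q,k).\tag{3.4}$$

*Then $b_q=h^{k+1}$ for $h\le\rho$. The optimal bandwidth has order $n^{-1/(2k+2+m)}$, and*

$$R^*(\mathcal A_q)\asymp n^{-(2k+2)/(2k+2+m)}.$$

*The upper bound needs only $k+1$ bounded derivatives of $f$.*

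This is the optimal rate of Stone (1982) for $k+1$ derivatives in $m$ variables.

## 4. EXAMPLES

**A regular map.** Let $d=2$ and

$$x_1=t_1+2t_2,\qquad x_2=t_1-t_2+t_1^2+t_2^2+t_1^3+t_2^3.$$

To verify 2-regularity it suffices to check the seven lower sets with five elements. Five of them contain both linear terms, and for these $x_1^2$ and $x_2^2$ must span the other two terms. Their coefficients on $(t_1^3,t_1^2,t_1t_2,t_2^2,t_2^3)$ are $(0,1,4,4,0)$ and $(2,1,-2,1,-2)$, and the five relevant minors are nonzero. The remaining two sets lie on the axes. There $x_1,x_1^2,x_2$ span the first three powers, while the fourth power has coefficient $3$ or $-1$ in $x_2^2$.

**Manifolds.** The table shows the bias exponent $k+1$ of the partial local quadratic fit, from Corollary 3.1.

| $d$ | terms | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|---|
| 4 | 9 | 9 | 3 | 2 | 2 |
| 5 | 11 | 11 | 4 | 3 | 2 |
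| 10 | 21 | 21 | 6 | 4 | 3 |

On a generic surface, raising $q$ increases the exponent until it reaches $2d-2$, after which higher degrees bring no gain.

**Data near a manifold.** Let $2\le m<d$ and $\delta_1=\dots=\delta_m=\rho$, and let the other $\delta_\lambda$ equal $\tau\le h\le\rho$. Take $k$ from (3.4) with $q=2$, and let $k'$ be the largest integer with $\binom{m+k'}{k'}\le d+m+1$. Counting the terms above a given level yields

$$b_2=\min\{\max(h^{k+1},\tau),\ \max(h^{k'+1},h\tau)\}.$$

The first alternative spends all terms along the manifold. The second spends $d-m$ of them on the normal directions. Going below $h\tau$ would take more than $2d+1$ terms. For 2-regular $\Phi$ the fit attains the better alternative automatically.

**A flat design.** Regularity cannot simply be dropped. On a straight line $\mathcal A_2$ has dimension three, so by Theorem 2.1 its risk is at least of order $h^6+\nu$. The benchmark is $h^{4d+2}+\nu$.

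## 5. CONCLUSION

Under generic nonlinear dependence, the $2d+1$ terms of the partial local quadratic fit achieve the best order of worst-case risk available to a local fit of that size. For $d\ge3$ no larger hierarchical fit does the same. A larger fit may still have smaller risk, but for some supports it wastes part of its size.

The results are local, and their constants may be large when $\Phi$ is nearly irregular. They concern fitted values. On a manifold the ambient second derivatives are not identified, so the individual coefficients lose their usual meaning. We have not determined the contribution of irregular points to the risk over a whole manifold, nor settled the case $d=2$ of Theorem 2.3.

## APPENDIX

The assumptions are as follows, where $N$ is the number of terms under consideration.

(A1) The error $\epsilon$ is independent of $X$, with mean zero and variance one. The function $g$ is fixed, bounded and bounded away from zero.

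(A2) The kernel $K$ is nonnegative, bounded, zero outside $[-1,1]$, and continuous and positive at zero. We scale it so that $K(0)=1$.

(A3) The map $\Phi$ is a $C^\infty$ diffeomorphism on a neighbourhood of the origin, and $0\le\delta_\lambda\le\rho$ for a sufficiently small fixed $\rho\le1/2$.

(A4) The function $f$ ranges over the functions on $\mathbb R^d$ whose derivatives of orders $0,\dots,s$ are continuous and bounded by one, for a fixed $s\ge N$.

The number $\rho$ and the positive constants $c,C$ may depend on $d,N,s,g,K,\Phi$, and in Corollary 2.2 on $E\epsilon^4$. We write $|\cdot|$ for the maximum norm of a point, and $\|\cdot\|$ for the Euclidean norm of a vector or of the coefficients of a polynomial. With $\bar h=\max h_\lambda$, we have

$$\bar h^N\le w_N\le\bar h<1.\tag{5.1}$$

Let $L\ge1$ be a Lipschitz constant for both $\Phi$ and $\Phi^{-1}$. Let $\omega_{ij}$ be the weight of observation $j$ in (1.2) at $x=X_i$. Fix $\eta\le1/2$ so small that

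$$|\omega_{ij}-1|\le\xi:=1/(4\sqrt N)\quad\text{whenever }|X_i-X_j|\le2L\eta h.$$

If $S$ is the smoother matrix and $\mathbf f=(f(X_i))$, the conditional expected sum of squared errors is

$$\|S\mathbf f-\mathbf f\|^2+\sum_{i,j}S_{ij}^2g^2(X_j).\tag{5.2}$$

For a group $Q$ of observations, let $H$ be the projection matrix of unweighted least squares on $\mathcal V$ within $Q$. Let $\operatorname{res}_Q(f)$ be the norm of the residual of $f$ in that regression. We use the standard facts

$$v(X_i)^2\le H_{ii}\sum_{j\in Q}v(X_j)^2\quad(v\in\mathcal V,\ i\in Q),\qquad\sum_{i\in Q}H_{ii}\le\min(N,\#Q).\tag{5.3}$$

**Lemma 5.1** *Let $\dim\mathcal V\le N$. The operator norm of $S$ is at most $C$. Suppose also that for each $f$ and each $t_0\in B_\delta$ some $v\in\mathcal V$ satisfies $|(f-v)\circ\Phi|\le\beta$ on*

$$W(t_0)=\{t\in B_\delta:|t-t_0|\le(L+1)h\}.$$

*Then $R(\mathcal V,h)\le C(\beta^2+\nu)$.*

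**Proof.** Divide each side of $B_\delta$ into the fewest equal parts of length at most $\eta h$. This gives $M\asymp\prod\max(1,\delta_\lambda/h)$ cells. For a cell with centre $t_0$, let $Q$ be the observations in it and $Q^+$ those in $W(t_0)$. Each observation belongs to at most $C$ of the groups $Q^+$.

Let $i\in Q$, and let $\hat v$ be the local fit at $X_i$ to a vector $z$. By (5.3), and because a weighted projection does not increase the weighted norm,

$$(Sz)_i^2\le2H_{ii}\sum_j\omega_{ij}\hat v(X_j)^2\le CH_{ii}\sum_{j\in Q^+}z_j^2.\tag{5.4}$$

Summing over $i$ bounds the operator norm. Inequality (5.4) also gives $\sum_jS_{ij}^2\le CH_{ii}$, so the variance term in (5.2) is at most $C\min(M,n)\le Cn\nu$.

The fit reproduces $\mathcal V$. Applying (5.4) to the values of $f-v$ therefore bounds the squared bias summed over $Q$ by $C\beta^2\#Q^+$. The sum over cells is at most $Cn\beta^2$. Q.E.D.

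**Lemma 5.2** *Let $\dim\mathcal V\le N$. Suppose that $|\omega_{ij}-1|\le\xi$ for $i,j\in Q$, and $\omega_{ij}=0$ for $i\in Q$, $j\notin Q$, where $Q$ is nonempty. Then*

$$\sum_{i\in Q}(S\mathbf f-\mathbf f)_i^2\ge\tfrac14\operatorname{res}_Q(f)^2,\qquad\sum_{i,j\in Q}S_{ij}^2\ge1.$$

**Proof.** Restrict all vectors to $Q$. Let $z$ be the unweighted residual of $\mathbf f$, and let $\hat v$ be the vector of values of the local fit to $z$ at $X_i$. The normal equations and $z\perp\hat v$ give

$$(1-\xi)\|\hat v\|^2\le\sum_j\omega_{ij}\hat v_j^2=\sum_j(\omega_{ij}-1)\hat v_jz_j\le\xi\|\hat v\|\|z\|.$$

By (5.3), $(Sz)_i^2\le4\xi^2H_{ii}\|z\|^2$, and hence $\|Sz\|\le\|z\|/2$. Since $\mathbf f-S\mathbf f=z-Sz$, the first claim follows. Each row of $S$ sums to one, so the Cauchy–Schwarz inequality gives the second. Q.E.D.

**Proof of Theorem 2.1.**

*Upper bound.* The set $\Lambda=\{\alpha:\mathbf h^\alpha>w_N\}$ is a lower set with at most $N$ elements, so its members have degree below $N$. Let $\mathcal V$ be spanned by $t^\alpha$, $\alpha\in\Lambda$, where $t=\Phi^{-1}(x)$. It contains $(t-t_0)^\alpha$ for every $t_0$ and $\alpha\in\Lambda$.

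On $W(t_0)$ we have $|t_\lambda-t_{0\lambda}|\le Ch_\lambda$. Expand $f\circ\Phi$ to degree $N-1$ and keep the terms indexed by $\Lambda$. The error is at most $C(w_N+\bar h^N)\le Cw_N$, and Lemma 5.1 applies.

*The design for the lower bound.* Take as centres the points of $(L+2)h\mathbb Z^d$ in $\frac12B_\delta$. Their number is $M\asymp\prod\max(1,\delta_\lambda/h)$. Choose a centre $t_0$ uniformly, and put

$$T_\lambda=t_{0\lambda}+\eta h_\lambda U_\lambda,\qquad U\text{ uniform on }[-1,1]^d.\tag{5.5}$$

Observations with a common centre form a group to which Lemma 5.2 applies. The expected number of nonempty groups is at least $M(1-e^{-n/M})\ge c\min(n,M)$. Thus $R(\mathcal V,h)\ge c\nu$.

Put $G=\binom{d+N}{N}$. If $n<2MG$, then $\nu\ge c$ and the proof is complete. Otherwise, condition on the centres and split each group into blocks of $G$ observations, discarding remainders. There are at least $n/(2G)$ blocks. Call a block $B$ *good* if

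$$\sum_{i\in B}P(U_i)^2\ge c_0\|P\|^2\quad\text{for all polynomials }P\text{ of degree at most }N.\tag{5.6}$$

Evaluation of these polynomials at $G$ independent uniform points is almost surely injective. For small enough $c_0$, each block is therefore good with probability at least $1/2$.

*Reduction to one block.* Suppose that every good block satisfies

$$\sum_{|\gamma|\le N}\operatorname{res}_B(t^\gamma)^2\ge c\beta^2.\tag{5.7}$$

The squared residual norm of a group is at least the sum of those of its blocks. By Lemma 5.2, one of the finitely many functions $t^\gamma$ then has expected average squared bias at least $c\beta^2$. After multiplication by a fixed cutoff and a fixed constant, each of these functions satisfies (A4). Hence (5.7) implies $R(\mathcal V,h)\ge c\beta^2$.

*Verification of (5.7).* We may assume $w_N>0$. The indices of the $N+1$ largest $\mathbf h^\alpha$ form a lower set, so they have degree at most $N$. As $\dim\mathcal V\le N$, some combination $P$ of the corresponding monomials $u^\alpha$, with $\|P\|=1$, is orthogonal to $\mathcal V$ on $B$. By (5.6), $\operatorname{res}_B(w_NP)^2\ge c_0w_N^2$.

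Written in $t$ through (5.5), the polynomial $w_NP$ has bounded coefficients, since each of its indices satisfies $\mathbf h^\alpha\ge w_N$. Because $\operatorname{res}_B$ is a seminorm, (5.7) holds with $\beta=w_N$. Q.E.D.

**Proof of Theorem 3.1.**

There are finitely many admissible sets, all of degree at most $qd$, so it suffices to treat one. Let

$$A=\mathbb R[t_1,\dots,t_d]/(t^\alpha:\alpha\notin\Lambda),$$

and let $\mathfrak m$ be the nilpotent ideal of elements without constant term. The Taylor series of the components of $\Phi-\Phi(0)$ give elements $x_1,\dots,x_d\in\mathfrak m$. Call a property of $x=(x_1,\dots,x_d)$ *generic* if it holds outside the zero set of a nonzero polynomial. We must show that

$$E=\operatorname{span}\{x_\lambda^r:1\le\lambda\le d,\ 1\le r\le q\}$$

equals $\mathfrak m$ generically. We use induction on $q$, the case $q=0$ being trivial.

For univariate polynomials $\pi=(\pi_1,\dots,\pi_d)$ of degree at most $q$ without constant terms, put $\Psi_x\pi=\sum_\lambda\pi_\lambda(x_\lambda)$. The image of $\Psi_x$ is $E$. The following three properties are generic.

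(i) The rank of $\Psi_x$ is the largest that occurs for any $x$.

(ii) For each $1\le r\le q$ and $I\subset\{1,\dots,d\}$, the elements $x_\lambda^r$, $\lambda\in I$, are either linearly independent or spanning in $\mathfrak m^r/\mathfrak m^{r+1}$.

(iii) For each $0\le e<q$, one has $E+\mathfrak m^{e+1}=\mathfrak m$.

For (ii), polarization shows that the $r$th powers of elements of $\mathfrak m$ span $\mathfrak m^r$. Full rank is thus attained for some $x$, and hence generically. Property (iii) follows from the induction hypothesis for the $e$-admissible set $\{\alpha\in\Lambda:|\alpha|\le e\}$, whose algebra is $A/\mathfrak m^{e+1}$.

Fix $x$ with these properties. If $\Psi_x$ is injective, then $\dim E=qd\ge\dim\mathfrak m$ and we are done. Otherwise take $\pi\ne0$ in its kernel. We claim that

$$\pi_\lambda'(x_\lambda)\,\mathfrak m\subset E\qquad(1\le\lambda\le d).\tag{5.8}$$

Choose $\pi^1,\dots,\pi^l$ whose images form a basis of $E$, and let $y_1,\dots,y_d\in\mathfrak m$. By (i), for every $\tau\ne0$ the vectors

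$$\Psi_{x+\tau y}\pi^1,\ \dots,\ \Psi_{x+\tau y}\pi^l,\ \tau^{-1}\Psi_{x+\tau y}\pi$$

are dependent. Letting $\tau\to0$ gives $\sum_\lambda\pi_\lambda'(x_\lambda)y_\lambda\in E$, which proves (5.8).

Let $e+1\le q$ be the lowest power that occurs in any $\pi_\lambda$, and let $I$ be the set of $\lambda$ for which it occurs. The relation $\Psi_x\pi=0$ shows that the $x_\lambda^{e+1}$, $\lambda\in I$, are dependent modulo $\mathfrak m^{e+2}$. By (ii) they span $\mathfrak m^{e+1}/\mathfrak m^{e+2}$. Since $\mathfrak m$ is nilpotent, they generate the ideal $\mathfrak m^{e+1}$.

For $\lambda\in I$, the element $\pi_\lambda'(x_\lambda)$ is $x_\lambda^e$ times a unit of $A$. So (5.8) gives

$$E\supset\sum_{\lambda\in I}x_\lambda^e\,\mathfrak m\supset\sum_{\lambda\in I}x_\lambda^{e+1}A=\mathfrak m^{e+1}.$$

With (iii), this yields $E=\mathfrak m$. Q.E.D.

**Proof of Theorem 3.2.**

Put $N=1+qd$. By continuity, for small $\rho$ the maps (3.2) have uniformly bounded right inverses for all $|t_0|\le\rho$ and all admissible $\Lambda$.

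*Upper bound.* By (3.3), the set $\Lambda=\{\alpha:\mathbf h^\alpha>b_q\}$ is admissible. Given $f$ and $t_0$, there is thus a $v\in\mathcal A_q$ with $\|v\|\le C$ such that the derivatives of $(f-v)\circ\Phi$ indexed by $\Lambda$ vanish at $t_0$. Expansion to degree $N-1$ bounds this function on $W(t_0)$ by $C(b_q+\bar h^N)\le Cb_q$. Apply Lemma 5.1.

*Lower bound.* By Theorem 2.1 we may assume $b_q>w_N$. Use the design (5.5). As before we may assume $n\ge2MG$, and it suffices to prove (5.7) with $\beta=b_q$.

For some $e<q$ there is a set $\Gamma$ of $ed+2$ indices of degree at most $e$ with $\mathbf h^\alpha\ge b_q$. Consider a good block $B$ with centre $t_0$. As $v$ ranges over $\mathcal A_q$, the Taylor coefficients of $v\circ\Phi$ at $t_0$ indexed by $\Gamma$ fill a subspace of dimension at most $1+ed$. Choose a unit vector $z\in\mathbb R^\Gamma$ orthogonal to it, and put

$$F(t)=\sum_{\alpha\in\Gamma}z_\alpha(t-t_0)^\alpha.$$

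For any $v\in\mathcal A_q$, let $P$ be the Taylor polynomial of degree $N$ of $F-v\circ\Phi$ at $t_0$, written in the variable $u$ of (5.5). The choice of $z$ gives $\|P\|\ge cb_q$.

The remainder needs care, because $v$ may have large coefficients. Take a coordinate with $h_\lambda=\bar h$. The powers $0,\dots,N-1$ of that coordinate form an admissible set with $N$ elements, for which (3.2) is bijective. Hence

$$\|v\|\le C(1+\bar h^{1-N}\|P\|).$$

By (5.1), $\bar h^N\le b_q\le C\|P\|$. The remainder on the block is therefore at most

$$C\bar h^{N+1}(1+\|v\|)\le C\bar h\|P\|.$$

These constants do not increase when $\rho$ is reduced. For small $\rho$, (5.6) gives $\operatorname{res}_B(F)\ge cb_q$. As $F$ has bounded coefficients, (5.7) follows. Q.E.D.

**Proof of Corollary 3.1.**

The number $D_e=\binom{m+e}{e}-1$ is a sum of $e$ nondecreasing terms, so $D_e/e$ is nondecreasing. The indices of degree at most $k$ in $m$ variables are consequently admissible exactly when (3.4) holds. This gives $b_q=h^{k+1}$, and the rates follow by balancing $b_q^2$ and $\nu$. In the upper bound, all derivatives along the manifold up to order $k$ are matched, so expansion to degree $k$ suffices. Q.E.D.

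**Lemma 5.3** *Let $d\ge3$, and let $n_0,n_1,\dots$ be nonnegative integers with sum $N\ge2d+2$. There are $a\in[1,2]^d$ with $a_1=1$, a number $\mu\ge0$ and a degree $r$ such that $\Lambda=\{\alpha:a\cdot\alpha\le\mu\}$ has at most $N$ elements, more than $n_r$ of which have degree $r$.*

**Proof.** Suppose not. If the entries of $a$ are rationally independent, the $N$ indices of least weight $a\cdot\alpha$ form such a set $\Lambda$. It must then have exactly $n_r$ indices of each degree $r$.

Define $e\ge1$ by $\binom{d+e}{e}\le N<\binom{d+e+1}{e+1}$. Taking $a$ close to $(1,\dots,1)$ shows that $n_r$ counts all indices of degree $r$ for $r\le e$, and that $n_{e+2}=0$.

First suppose that $e=2$ and $N\le\binom{d+2}{2}+d$. For the weights $(1,\dots,1,2)$ there are $\binom{d+2}{3}+d\ge N$ indices of weight at most three. For nearby $a$, the first $N$ indices therefore omit $(0,\dots,0,2)$. This contradicts the value of $n_2$.

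In all other cases take $a=(1,2,\dots,2)$ and $\mu=e+2$. Then $\Lambda$ contains an index of degree $e+2$, and it remains to show that $\#\Lambda\le N$. Sorting indices by their degree $l$ in the last $d-1$ variables gives

$$\#\Lambda-\binom{d+e}{e}=\sum_{l\ge0}\{(e+3-2l)_+-(e+1-l)_+\}\binom{d-2+l}{l}.$$

The terms $l=0,1$ add up to $d+1$, and all others are nonpositive. This settles $e=1$ and the remaining case with $e=2$. For $e\ge3$ the term $l=3$ equals $-\binom{d+1}{3}\le-(d+1)$, so $\#\Lambda\le\binom{d+e}{e}\le N$. Q.E.D.

**Proof of Theorem 2.3.**

Let $n_r$ be the dimension of the homogeneous part of $\mathcal V$ of degree $r$. A space closed under shifts is closed under differentiation, so all members of $\mathcal V$ have degree below $N$. Take $a,\mu,r,\Lambda$ from Lemma 5.3, and note that $r<N$. Let $\mu'>\mu$ be the least weight outside $\Lambda$. Put

$$\tau=n^{-1/(2\mu'+1)},\qquad\delta_1=\rho,\qquad\delta_\lambda=\tau^{a_\lambda}\quad(\lambda\ge2).$$

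For large $n$, the bandwidth $h=\tau$ gives $w_N\le\tau^{\mu'}$ and $\nu\le(n\tau)^{-1}$. By Theorem 2.1,

$$R_N^*\le C\tau^{2\mu'}.\tag{5.9}$$

Now let $h>0$ be arbitrary and put $\theta=\min(1,h/\tau)$. Consider the design

$$X=\Phi(0)+D\Phi(0)y,\qquad y_\lambda=\eta'\theta\tau^{a_\lambda}U_\lambda,$$

where $U$ is uniform on $[-1,1]^d$ and $\eta'\le\eta$ is a small constant. We have $\Phi^{-1}(X)=y+O(|y|^2)$ and $1\le a_\lambda\le2$, so this design lies in $\Phi(B_\delta)$. Lemma 5.2 applies to the whole sample as one group.

As a space of polynomials in $u$, $\mathcal V$ is again spanned by homogeneous polynomials, with the same dimension in each degree. By the choice of $r$, there is a polynomial

$$P(u)=\sum_{\alpha\in\Lambda,\ |\alpha|=r}z_\alpha u^\alpha,\qquad\|P\|=1,$$

whose coefficient vector is orthogonal to those of $\mathcal V$. Thus $\|P-v\|\ge1$ for all $v\in\mathcal V$.

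The function $\theta^r\tau^\mu P$ has bounded coefficients in $y$, so a fixed multiple of it, suitably cut off, satisfies (A4). Splitting the sample into blocks and using (5.6) and Lemma 5.2, we obtain

$$R(\mathcal V,h)\ge c\,\theta^{2N}\tau^{2\mu}.\tag{5.10}$$

If $\theta<1$, Theorem 2.1 also gives

$$R(\mathcal V,h)\ge c\nu\ge c\min(1,\tau^{2\mu'}/\theta).\tag{5.11}$$

Let $\gamma=2(\mu'-\mu)/(2N+1)$. Use (5.10) when $\theta\ge\tau^\gamma$ and (5.11) otherwise. In both cases $R(\mathcal V,h)\ge c\tau^{2\mu'-\gamma}$. Comparison with (5.9) proves the theorem with $\kappa=\gamma/(2\mu'+1)$. Q.E.D.

**Proof of Corollary 2.1.**

If such a space contains a monomial in two or more variables, it contains all products of two distinct variables. Its dimension is then at least $1+d+\binom d2>2d+1$. Otherwise it equals some $\mathcal A_q$. Theorem 2.3 leaves only $q\le2$, and these three spaces are efficient at generic $\Phi$ by Theorems 2.1, 3.1 and 3.2. Q.E.D.

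**Proof of Corollary 2.2.**

We follow the usual moment argument for this criterion (Li, 1987). Condition on the design, and put

$$\ell_h=\|S_h\mathbf Y-\mathbf f\|^2,\qquad J_h=\|\mathbf Y-S_h\mathbf Y\|^2+2\operatorname{tr}S_h-\|\boldsymbol\epsilon\|^2.$$

Then

$$J_h=\ell_h-2\boldsymbol\epsilon^T(S_h\mathbf f-\mathbf f)-2(\boldsymbol\epsilon^TS_h\boldsymbol\epsilon-\operatorname{tr}S_h).$$

Both variables have the mean $r_h>0$ given by (5.2). Both have variance at most $Cr_h$, because the operator norm of $S_h$ is bounded and $E\epsilon^4<\infty$. The inequality $(z-r)_+\le z^2/(4r)$ gives $E(\ell_h-2J_h)_+\le C$. For every $h$ in the grid,

$$\ell_{\hat h}\le2J_h+\sum_{h'}(\ell_{h'}-2J_{h'})_+,\qquad\text{so}\qquad E\ell_{\hat h}\le2r_h+C\log(2n).$$

It remains to compare the grid with all bandwidths. Rounding $h$ down to the grid does not increase $w_{2d+1}$ and multiplies $\nu$ by at most $2^d$. If $h$ lies below the grid, the smallest grid value has no larger $\nu$ and has $w_{2d+1}\le2/n$. Theorems 2.1 and 2.2 complete the proof. Q.E.D.
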